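# Exact Formulations of the K-median Problem on a Tree by Counting Medians Modulo m

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming formulations of the $K$-median problem on a tree with $n$ vertices are studied. Auxiliary variables are allowed, and a formulation is called exact if its optimal value is correct for all edge lengths. We strengthen the standard relaxation by counting medians modulo an integer $m$. The resulting formulation has size $O(mn^2)$. It is exact on every tree with at most $m+1$ leaves, and this number of leaves cannot be increased. On arbitrary trees, its worst case integrality ratio is $1+\Theta((\log m)/m)$ as $m$ grows.

For unit demands and every $K$, the same idea gives an exact formulation of size $O(v^3n)$ for stars with at most $v$ vertices per branch. The case $v=2$ answers a question of de Vries, Posner and Vohra. If the branches are arbitrary trees with at most $v$ vertices, then size $2^{O(v)}n$ suffices.

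**Key words and phrases:** $K$-median, extended formulation, integrality ratio, discrete convexity

## 1 Introduction

Let $T=(V,E)$ be a tree with $n\ge 3$ vertices, $L$ leaves and positive edge lengths. Denote the distance between $i$ and $j$ by $w_{ij}$, and the vertex set of the path joining them by $\tau(i,j)$. Vertex $i$ has a demand $h_i\ge 0$. We speak of *unit demands* when every $h_i=1$. For a nonempty set of medians $M\subseteq V$ and for $1\le k\le n$, let

$$z(M)=\sum_{i\in V}h_i\min_{j\in M}w_{ij},\qquad z_k=\min\{z(M):|M|=k\}.$$

The $K$-median problem asks for $z^*=z_K$. If $x_{ij}$ indicates that $i$ is served by a median at $j$, then the standard relaxation on a tree is

$$
\begin{aligned}
(LP)\qquad \min\ &\sum_{i,j\in V}h_iw_{ij}x_{ij}\\
\text{sub. to}\quad &\sum_{j\in V}x_{ij}=1, && i\in V\\
&0\le x_{ij}\le x_{pj}, && i,j\in V,\ p\in\tau(i,j)\\
&\sum_{j\in V}x_{jj}=K.
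\end{aligned}
$$

By a *formulation* we mean a linear program whose constraints depend only on $T$ and $K$, and whose objective coefficients are linear in the numbers $h_iw_{ij}$. Its *size* is the total number of variables, constraints and nonzero coefficients. It is *exact* if its value is $z^*$ for all edge lengths and all demands under consideration. Exactness does not require every extreme point to be integral.

The closest earlier work is that of de Vries, Posner and Vohra [6], who assume unit demands. They show that (LP) is exact for all $K$ only on paths and 1-stars. They introduce a class of facets and use it to obtain an integral polytope for 2-stars, after fixing some variables to zero (their Theorem 14). That description is in the original variables and has exponentially many inequalities. They ask whether 2-stars have a formulation of linear size. Their paper also contains proofs of two earlier results. One is the description for $K=2$ found in Lemke [10] and Goemans [8]. The other is the tight bound $2-2/(K+1)$ of Ward et al. [14] on the integrality ratio of (LP).

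Later polyhedral work concerns general graphs. Zhao and Posner [15] enlarge the class of facets of [6]. Baïou et al. [3] determine, for a prize-collecting model, when the cardinality equation creates no fractional extreme points.

For arbitrary trees, the benchmark comes from dynamic programming. Tamir [13] solves the problem in $O(Kn^2)$ steps, and the method of Martin et al. [12] turns such a recursion into a linear program. We therefore regard an exact formulation of size $O(Kn^2)$ as known. The factor $K$ comes from recording the number of medians in each subtree.

In this paper, we record that number only modulo $m$, and let the equation $\sum_jx_{jj}=K$ do the rest. Section 2 defines the resulting formulation, which has size $O(mn^2)$. In Section 3, we prove that $z_k$ is convex along every arithmetic progression with difference $m\ge L-1$. Hence, every tree has an exact formulation of size $O(\min\{K,L\}n^2)$ for arbitrary demands. This improves the benchmark when $L$ is of smaller order than $K$. We also show that the modulus $L-1$ is best possible.

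In Section 4, the worst case ratio over all trees is found to be $1+\Theta((\log m)/m)$. Thus, ratio $1+\epsilon$ is attained with size $O(n^2\epsilon^{-1}\log\epsilon^{-1})$, whatever the values of $K$ and $L$.

Section 5 treats unit demands. It gives an exact formulation of size $O(v^3n)$ for every $v$-star. This answers the question of [6] and extends their exactness result from two vertices per branch to any number, at the price of auxiliary variables. We also obtain linear size when the branches are arbitrary trees of bounded size. Section 6 lists some open questions.

## 2 Counting Medians Modulo m

In this section, we define the formulation, bound its size, and express its value in terms of $z_1,\dots,z_n$. The construction follows Martin et al. [12]. Relaxing an equation to a congruence goes back to Gomory [9]. We write $t^+=\max\{t,0\}$, and $\equiv$ denotes congruence modulo $m$.

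An *assignment* is a map $\alpha:V\to V$ such that $\alpha(p)=\alpha(i)$ for all $p\in\tau(i,\alpha(i))$. Its *medians* are its fixed points, and its cost is $\sum_ih_iw_{i\alpha(i)}$. The vertices assigned to one median form a subtree, called a *cluster*. By following the path from $i$ to $\alpha(i)$, we see that a map is an assignment exactly when every edge $up$ satisfies

$$\alpha(u)=\alpha(p),\quad\text{or}\quad \alpha(u)\text{ is on the side of }u\text{ and }\alpha(p)\text{ is on the side of }p. \tag{1}$$

Sending each vertex to its nearest element of $M$, with ties broken by a fixed order, gives an assignment. Therefore, $z_k$ is the least cost of an assignment with $k$ medians. Note that $z_k$ is nonincreasing in $k$.

Root $T$ at a vertex $o$. Let $V_u$ consist of $u$ and its descendants. If $u$ has children $u_1,\dots,u_{\delta}$, then let

$$V_{ut}=\{u\}\cup V_{u_1}\cup\dots\cup V_{u_t},\qquad 0\le t\le\delta.$$

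The *residue* of a set $U$ is its number of medians modulo $m$. It ranges over $0,\dots,\min\{|U|,m-1\}$. For each $j\in V$, we use the following nonnegative variables.

- $y^{ut}_{jr}$: vertex $u$ is assigned to $j$, and $V_{ut}$ has residue $r$. We write $y^u$ for $y^{u\delta}$.
- $g^{ut}_{jrs}$, for $t\ge1$: vertex $u$ is assigned to $j$, and $V_{u,t-1}$ and $V_{u_t}$ have residues $r$ and $s$.
- $\bar y^{p}_{js}$, for $p\ne o$: the parent of $p$ is assigned to $j$, and $V_p$ has residue $s$.

The constraints, for all values of the indices, are

$$y^{u0}_{ur}=0\ \text{ if } r\not\equiv1,\qquad y^{u0}_{jr}=0\ \text{ if } j\ne u \text{ and } r\not\equiv0, \tag{2}$$

$$y^{u,t-1}_{jr}=\sum_sg^{ut}_{jrs},\qquad \bar y^{u_t}_{js}=\sum_rg^{ut}_{jrs},\qquad y^{ut}_{jk}=\sum_{r+s\equiv k}g^{ut}_{jrs}, \tag{3}$$

$$\bar y^p_{js}\le y^p_{js}\ \text{ if } j\in V_p,\qquad \bar y^p_{js}\ge y^p_{js}\ \text{ if } j\notin V_p,\qquad \sum_j\bar y^p_{js}=\sum_jy^p_{js}, \tag{4}$$

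$$\sum_jy^o_{jr}=\begin{cases}1,& r\equiv K\\0,&\text{otherwise,}\end{cases}\qquad\quad x_{uj}=\sum_ry^u_{jr}. \tag{5}$$

Let $(LP^{(m)})$ be the problem of minimizing $\sum_{i,j}h_iw_{ij}x_{ij}$ subject to (2)–(5) and $\sum_jx_{jj}=K$. Denote its value by $z^{(m)}$. When $m=1$, this problem is (LP), and the next lemma reduces to an integrality result that follows from Bárány et al. [5].

**Lemma 1** *A vector $x$ extends to a solution of (2)–(5) iff it is a convex combination of incidence vectors of assignments whose numbers of medians are congruent to $K$.*

**Proof.** Given such an assignment, set each variable to 0 or 1 according to its meaning. Then (2), (3) and (5) hold, and (4) follows from (1).

Conversely, take a solution of (2)–(5). Working down from the root, we draw for each pair $(u,t)$ a state $(\alpha(u),k)$ with distribution $y^{ut}$. By (5), we can start by drawing from $y^o$.

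Suppose $(u,t)$ has state $(j,k)$, where $t\ge1$, and let $p=u_t$. Draw $(r,s)$ with $r+s\equiv k$ with probability $g^{ut}_{jrs}/y^{ut}_{jk}$. By (3), the pair $(j,r)$ has distribution $y^{u,t-1}$, and we make it the state of $(u,t-1)$. Also, $(j,s)$ has distribution $\bar y^p$.

With probability $\min\{1,y^p_{js}/\bar y^p_{js}\}$, set $\alpha(p)=j$. Otherwise, draw $\alpha(p)=j'$ with probability proportional to $(y^p_{j's}-\bar y^p_{j's})^+$. By the equation in (4), the state $(\alpha(p),s)$ has distribution $y^p$. By the inequalities in (4), the second alternative occurs only with $j\notin V_p$ and $j'\in V_p$.

Thus, $\alpha$ satisfies (1). From (2) and induction up the tree, the residues drawn are the true residues of $\alpha$. By (5), the number of medians is congruent to $K$, and $\Pr[\alpha(u)=j]=x_{uj}$. □

The counting in the next proof is of the kind used by Tamir [13].

**Lemma 2** *The size of $(LP^{(m)})$ is $O(mn^2)$.*

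**Proof.** Each variable occurs in a bounded number of constraints, and only the number of variables $g$ is in question. This number is at most

$$4n\sum_{u}\sum_{t\ge1}\min\{|V_{u,t-1}|,m\}\,\min\{|V_{u_t}|,m\}.$$

In preorder, $V_{u,t-1}$ and $V_{u_t}$ are consecutive intervals. The summand counts the pairs formed by one of the last $m$ vertices of the first interval and one of the first $m$ vertices of the second. Such a pair determines $(u,t)$, and its members are fewer than $2m$ positions apart. Hence, the double sum is at most $2mn$. □

For $1\le a<K<b\le n$, let

$$\bar z(a,b)=\frac{(b-K)z_a+(K-a)z_b}{b-a}.$$

**Lemma 3** *The value $z^{(m)}$ is the minimum of $z^*$ and the numbers $\bar z(a,b)$ with $a\equiv b\equiv K$.*

**Proof.** By Lemma 1, $z^{(m)}$ is the minimum of $\sum_k\lambda_kz_k$ over the probability distributions $\lambda$ on $\{k:k\equiv K\}$ with mean $K$. This linear program has two equations. Therefore, some optimal $\lambda$ has at most two positive entries. □

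## 3 Trees with L Leaves

We now show that $m=L-1$ suffices for exactness. The main step recombines two sets of medians into two sets of equal cardinality, without increasing their total cost. On a path, this is the familiar swapping argument for Monge costs (see Aggarwal et al. [1]). Concavity along arithmetic progressions is used for knapsack problems by Axiotis and Tzamos [2].

We start with a variant of a folklore fact about subset sums.

**Lemma 4** *If the integers $s_1,\dots,s_N$ have sum $2m$ and $\sum_p(|s_p|-1)^+<m$, then $\sum_p\epsilon_ps_p=0$ for some signs $\epsilon_p\in\{-1,1\}$.*

**Proof.** We may assume that no $s_p$ is zero. Let $\sigma_1\le\dots\le\sigma_N$ be the absolute values. Their sum is an even number $2\mu\ge2m$. Since $2\mu-N<m\le\mu$, we have $\mu<N$.

Suppose that $\sigma_p\ge2+\sigma_1+\dots+\sigma_{p-1}$ for some $p$. Then $\sigma_p\ge p+1$, and

$$2\mu\ge(p-1)+(p+1)+2(N-p)=2N,$$

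which is false. Hence, $\sigma_p\le1+\sigma_1+\dots+\sigma_{p-1}$ for all $p$. By induction on $p$, every integer from 0 to $\sigma_1+\dots+\sigma_p$ is a subset sum. In particular, $\mu$ is a subset sum. □

For a forest $F$ with degrees $d_u$ and a vertex set $Z$, define

$$\kappa(F,Z)=\sum_{u\notin Z}(d_u-2)^+.$$

Observe that $\kappa(T,\emptyset)=L-2$.

**Lemma 5** *Let $A$ and $B$ be vertex sets of a forest $F$, where $|B|-|A|=2m$ and $m>\kappa(F,A\cap B)$. Then there are sets $C$ and $D$ with*

$$|C|=|D|,\qquad C\cup D=A\cup B,\qquad C\cap D=A\cap B,$$

*such that every subtree that meets both $A$ and $B$ also meets both $C$ and $D$.*

**Proof.** Color the vertices of $A\setminus B$ red and those of $B\setminus A$ blue. A *link* is a path with one red end, one blue end, and no interior vertex in $A\cup B$. Consider the subgraph of $F$ formed by all colored vertices and all links. Its components $F_1,\dots,F_N$ are disjoint trees that avoid $A\cap B$. Let $s_p$ be the number of blue vertices of $F_p$ minus the number of red ones. Then $\sum_ps_p=2m$. We claim that

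$$|s_p|\le1+\sum_{u\in F_p}(d_u-2)^+. \tag{6}$$

This is clear if $F_p$ is a single vertex. Otherwise, root $F_p$ at one of its leaves. The number of vertices without a child is at most the right hand side of (6).

Let $b$ be a blue vertex with a child. The edge to this child lies on a link. Because $b$ cannot be an interior vertex, this link starts at $b$ and descends to a red vertex. The nearest colored proper ancestor of that red vertex is $b$. Thus, distinct blue vertices with a child give distinct red vertices, and $s_p$ is at most the number of vertices without a child. Interchanging the colors establishes (6).

From (6), $\sum_p(|s_p|-1)^+\le\kappa(F,A\cap B)<m$. Take the signs given by Lemma 4, and interchange red and blue in each $F_p$ with $\epsilon_p=-1$. The two colors are now equally frequent, and the ends of each link still have different colors. Let $C$ consist of $A\cap B$ and the new red vertices. Let $D$ consist of $A\cap B$ and the new blue vertices.

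Consider a subtree that meets both $A$ and $B$. If it meets $A\cap B$, then it meets both $C$ and $D$. If not, it contains a path from $A\setminus B$ to $B\setminus A$, and hence a link. One end of this link is in $C$ and the other is in $D$. □

For a forest $F$ with edge lengths and demands, let $z_k(F,Z)$ be the least cost of a set of $k$ medians that contains $Z$ and meets every component. Here, each vertex is served within its own component. The values of $k$ for which such a set exists form an interval.

**Theorem 1** *If $m>\kappa(F,Z)$ and both $k-m$ and $k+m$ lie in this interval, then*

$$2z_k(F,Z)\le z_{k-m}(F,Z)+z_{k+m}(F,Z).$$

**Proof.** Apply Lemma 5 to optimal sets $A$ and $B$ with $k-m$ and $k+m$ elements. The sets $C$ and $D$ have $k$ elements, contain $Z$, and meet every component.

Fix a vertex $i$. The vertices within distance $\rho$ of $i$ form a subtree. By Lemma 5, this subtree misses no more of the two sets $C,D$ than of the two sets $A,B$. Integrating over $\rho\ge0$ gives

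$$\min_{j\in C}w_{ij}+\min_{j\in D}w_{ij}\le\min_{j\in A}w_{ij}+\min_{j\in B}w_{ij}.$$

Multiply by $h_i$ and sum over $i$. □

The main result of this section follows.

**Theorem 2** *If $m\ge\min\{K,L-1\}$, then $(LP^{(m)})$ is exact for all nonnegative demands. Consequently, every tree has an exact formulation of size $O(\min\{K,L\}n^2)$.*

**Proof.** If $m\ge K$, then no $a$ with $1\le a<K$ is congruent to $K$. If $m\ge L-1$, then Theorem 1 with $F=T$ and $Z=\emptyset$ shows that $z_k$ is convex on $\{k:k\equiv K\}$. Hence, $\bar z(a,b)\ge z_K$ whenever $a\equiv b\equiv K$. In both cases, Lemmas 2 and 3 give the result. □

Our examples are easier to describe with some zero demands. The next lemma converts them to unit demands.

**Lemma 6** *Consider an instance with integer demands. For each large integer $N$, there is a subdivision of $T$ with unit demands whose optimal values are $Nz_k+O(1)$ for $1\le k\le n$. The error term is bounded independently of $N$.*

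**Proof.** For each $i$ with $h_i\ge1$, insert $Nh_i-1$ vertices into an edge at $i$, all within distance $1/N$ of $i$. Moving these vertices to $i$ changes each distance by at most $2/N$, and turns $k$ medians into at most $k$ medians. There are $O(N)$ vertices, and those that originally had zero demand contribute $O(1)$ to any cost. □

**Theorem 3** *If $1\le m\le L-2$, then $z^{(m)}<z^*$ for some $K$ and some tree with $L$ leaves and unit demands.*

**Proof.** Take a center $c$ of demand zero, with $m+2$ neighbors of demand one at distance $m+1$. Attach $L-m-2$ further leaves of demand zero to $c$. Extend one of the first $m+2$ neighbors by a path on $2(m-1)$ new vertices of demand one. The new edges are alternately very long and of length $m+2$, starting with a long edge. The long edges divide the tree into a star and $m-1$ pairs.

One median in each of these pieces gives

$$z_m\le(m+2)(m+1)+(m-1)(m+2)=2m(m+2).$$

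Also, $z_{3m}=0$. Thus, for $K=2m$ we have $\bar z(m,3m)\le m(m+2)$.

An optimal set of $2m$ medians meets every piece. Hence, it has $k$ medians in the star, where $1\le k\le m+1$. The star then costs at least $(m+3-k)(m+1)$, and at least $k-2$ pairs have only one median. The total cost is at least

$$(m+3-k)(m+1)+(k-2)^+(m+2)\ge(m+1)^2>m(m+2).$$

By Lemma 6, the inequality $z_K>\bar z(m,3m)$ also holds for a subdivision with unit demands. Now apply Lemma 3. □

## 4 Strength of the Relaxation

This section determines the order of the worst case of $z^*/z^{(m)}-1$. Following Ward et al. [14] and de Vries et al. [6], we combine two solutions through a vertex cover of a forest. Allowing a few additional medians during such a rounding is an idea of Li and Svensson [11]. We control their number by repeated centroid splitting, as is usual in tree bisection.

Let $e(0)=0$, and let $e(s)=1+\lfloor\log_2s\rfloor$ for $s\ge1$. Then $e(s)=1+e(\lfloor s/2\rfloor)$ for $s\ge 1$.

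**Lemma 7** *Let $H$ be a forest with bipartition $(A,B)$, where $s=|B|-|A|\ge0$, and let $p\in[0,1]$. There is a random vertex cover $S$ that contains each vertex of $A$ with probability at least $p$, contains each vertex of $B$ with probability at least $1-p$, and always satisfies*

$$|S|\le p|A|+(1-p)|B|+e(s).$$

**Proof.** We use induction on $s$. If $s=0$, then take $S=A$ with probability $p$, and $S=B$ otherwise.

Let $s\ge1$, and call $|U\cap B|-|U\cap A|$ the *surplus* of a vertex set $U$. Add edges to $H$ to obtain a tree $H'$. There is a vertex $u$ such that every component of $H'-u$ has surplus at most $s/2$. Otherwise, each vertex could select an edge that leads to a component of larger surplus. Some edge would then be selected from both ends, and the total surplus would exceed $s$.

Regard the components of $H'-u$ as groups. Their total surplus is at least $s-1\ge0$. While some group has negative surplus, merge it with a group of positive surplus. We end with groups $U_1,\dots,U_N$ whose surpluses $s_l$ lie in $[0,s/2]$. No edge of $H$ joins two groups.

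Every extreme point of the polytope

$$\Big\{q\in[0,1]^N:\ \sum_ls_lq_l=p\sum_ls_l\Big\}$$

has at most one fractional coordinate. Draw an extreme point $q$ with expectation $(p,\dots,p)$. Put $u$ in $S$. Add $U_l\cap A$ if $q_l=1$, and add $U_l\cap B$ if $q_l=0$. If $q_l$ is fractional, then add the cover of $H[U_l]$ that the induction hypothesis gives for $q_l$.

The set $S$ is a vertex cover with the required probabilities. Moreover,

$$|S|\le1+\sum_l\big(|U_l\cap B|-q_ls_l\big)+e(\lfloor s/2\rfloor)=\sum_l\big(p|U_l\cap A|+(1-p)|U_l\cap B|\big)+e(s).\quad\square$$

**Lemma 8** *For integers $1\le t\le s<b\le n$,*

$$\frac{z_{b-t}-z_b}{t}\le\Big(1+\frac{e(s)}{t}\Big)\frac{z_{b-s}-z_b}{s}.$$

**Proof.** Let $p=(t+e(s))/s$. We must show that $z_{b-t}-z_b\le p(z_{b-s}-z_b)$. For $p\ge1$, this follows from monotonicity. Assume that $p<1$.

Let $\alpha$ and $\beta$ be optimal assignments with $b-s$ and $b$ medians. Take disjoint copies $A$ and $B$ of their sets of medians. Let $H$ have an edge between $\alpha(i)\in A$ and $\beta(i)\in B$ for each $i\in V$. Then $H$ is the intersection graph of the clusters. An intersection graph of subtrees of a tree is chordal (Gavril [7]). Since $H$ is also bipartite, it is a forest.

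Use the cover $S$ of Lemma 7 as a set of medians. It has at most $b-ps+e(s)=b-t$ elements. For each $i$, it contains $\alpha(i)$ or $\beta(i)$. The nearer of the two is present with probability at least $p$ if it is $\alpha(i)$, and at least $1-p$ if it is $\beta(i)$. In either case, the expected distance from $i$ to $S$ is at most $pw_{i\alpha(i)}+(1-p)w_{i\beta(i)}$. Thus, $z_{b-t}\le pz_{b-s}+(1-p)z_b$. □

**Theorem 4** *For every tree, all nonnegative demands, and all $K$ and $m$,*

$$z^*\le\exp\Big(\frac{2\log_2m+6}{m}\Big)\,z^{(m)}.$$

**Proof.** Denote the exponential factor by $\gamma$. By Lemma 3, it suffices to show that $z_K\le\gamma\bar z(a,b)$ when $a\equiv b\equiv K$. Let $t=b-K\ge m$ and $s=b-a$.

Let $t_i=\min\{2^it,s\}$, and apply Lemma 8 to each pair $t_i<t_{i+1}$. For such a pair, $t_i=2^it$ and $e(t_{i+1})\le\log_2t+i+2$. The product of the factors $1+e(t_{i+1})/t_i$ is at most

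$$\exp\Big(\sum_{i\ge0}\frac{\log_2t+i+2}{2^it}\Big)=\exp\Big(\frac{2\log_2t+6}{t}\Big)\le\gamma.$$

The last step holds because the exponent decreases for $t\ge1$. Since $z_b\ge0$,

$$z_K\le z_b+\gamma\,\frac ts\,(z_a-z_b)\le\gamma\,\bar z(a,b).\quad\square$$

The logarithm cannot be removed. Our example builds on the well known fact that bisecting a complete ternary tree requires logarithmically many edges.

**Theorem 5** *For every $m>3^5$, there are a tree with unit demands and a value of $K$ such that*

$$z^*\ge\Big(1+\frac{\log_3m-5}{100\,m}\Big)z^{(m)}>0.$$

**Proof.** Choose $\ell$ so that $3^\ell\le2m<3^{\ell+1}$, and let $\theta=2m/3^\ell\in[1,3)$. Let $R$ be the complete ternary tree of height $\ell$. We call its vertices *hubs*. Give the $i$th leaf from the left the weight $\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor\in\{1,2,3\}$, and give all other hubs weight zero. Denote the weights by $\omega$. Then $\omega(R)=2m$, and the weight of a full subtree of height $k$ is within 1 of $\theta3^k$.

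Subdivide each edge of $R$ by a *connector* at distance 3 from both ends. To a hub $u$ of degree $d_u$ in $R$, attach $\omega_u+1$ *pendant* vertices at distance $(5\omega_u+d_u)/(\omega_u+1)$. All edge lengths lie in $[3,4]$. Hubs have demand zero. Connectors and pendant vertices have demand one, and we call them *clients*. Since $|R|<3m$, there are fewer than $8m$ clients.

Let $\pi_i=5$ for a pendant vertex and $\pi_i=4$ for a connector. For a client $i$, we have $\pi_i-w_{ij}\ge1$ if $j$ is in the closed neighborhood of $i$, and $\pi_i-w_{ij}\le-1$ otherwise. The sum of $(\pi_i-w_{ij})^+$ over all clients $i$ is 4 if $j$ is a connector, and is 5 for every other $j$. Define $\Delta(M)=z(M)+5|M|-\sum_i\pi_i$. Then

$$\Delta(M)=|\{\text{connectors in }M\}|+\sum_{\text{clients } i}\Big[\min_{j\in M}w_{ij}-\pi_i+\sum_{j\in M}(\pi_i-w_{ij})^+\Big]. \tag{7}$$

The bracket is zero if $M$ has exactly one vertex in the closed neighborhood of $i$. Otherwise, it is at least one.

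For a set of hubs $X$, let $M(X)$ consist of $X$ and the pendant vertices of all other hubs. Then $|M(X)|=|R|+\omega(R\setminus X)$. Let $X_0$ and $X_1$ be the color classes of $R$, where $X_0$ contains the leaves. By (7), $\Delta(M(X_0))=\Delta(M(X_1))=0$. Hence, these sets are optimal for $a=|R|$ and $b=|R|+2m$ medians. Each of them is within distance 4 of every client. For $K=|R|+m$, we obtain

$$0<\bar z(a,b)=\sum_i\pi_i-5K\le32m.$$

Now let $M$ be an optimal set of $K$ medians. Let $X$ be its set of hubs, and write $\Delta=\Delta(M)=z_K-\bar z(a,b)$. By (7), $M$ and $M(X)$ differ in at most $\Delta$ vertices. Therefore,

$$|\omega(R\setminus X)-m|\le\Delta.$$

Let $\xi$ be the indicator function of the symmetric difference of $X$ and $X_0$. On the leaves of $R$, it indicates $R\setminus X$. It changes across an edge of $R$ only if both ends or neither end is in $X$. By (7), there are at most $\Delta$ such edges. Thus, $\xi$ is a signed sum of at most $\Delta+1$ indicator functions of full subtrees.

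Counting the leaves of these subtrees gives a signed sum $Y$ of at most $\Delta+1$ powers of 3, with $|\theta Y-\omega(R\setminus X)|\le\Delta+1$. Because $\theta\ge1$,

$$|Y-3^\ell/2|\le|\theta Y-m|\le2\Delta+1.$$

Let $Y_k$ be the sum of the terms of $Y$ whose exponent is less than $k$. Summing a geometric series for each term gives

$$\sum_{k\ge1}|Y_k|/3^k\le(\Delta+1)/2. \tag{8}$$

Suppose that $\Delta+2\le k\le\ell$. The number $Y-Y_k$ is a multiple of $3^k$, so its distance from $3^\ell/2$ is at least $3^k/2$. Also, $3^k\ge9(\Delta+1)$. Hence,

$$|Y_k|\ge3^k/2-(2\Delta+1)\ge3^k/4.$$

There are at least $\ell-\Delta-2$ such integers $k$, and (8) allows at most $2\Delta+2$. Consequently, $\Delta\ge(\ell-4)/3\ge(\log_3m-5)/3$, and

$$\frac{z_K}{\bar z(a,b)}\ge1+\frac{\log_3m-5}{96\,m}.$$

By Lemma 6, the same inequality with 100 in place of 96 holds for a subdivision with unit demands. Since $a\equiv b\equiv K$, Lemma 3 completes the proof. □

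## 5 Stars with at Most v Vertices Per Branch

All demands in this section are one. Let $v\ge2$, and suppose that $T$ has a vertex $c$ such that each component of $T-c$ has at most $v$ vertices. These components are the *branches*, and we number them $1,\dots,d$. If each branch is a path attached to $c$ by one of its ends, then $T$ is a *$v$-star*.

A $v$-star may have a linear number of leaves. Nevertheless, we show that a modulus of order $v$ is enough, once two types of assignments are separated.

**Type 1:** The vertex $c$ is a median.

**Type 2:** The vertex $c$ is assigned to a median in some branch, called the *host*. The cluster of $c$ has $q\le v-1$ vertices outside the host, counting $c$ itself.

In a Type 2 assignment, the cluster of $c$ meets at most $v-1$ branches. The next result extends Lemma 11 of [6].

**Lemma 9** *Some optimal assignment with $K$ medians is of Type 1 or Type 2.*

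**Proof.** Suppose that $c$ is assigned to $j\ne c$, and that its cluster has at least $v$ vertices outside the branch of $j$. Move the median of this cluster to $c$. Each of those vertices saves $w_{cj}$. At most $v$ other vertices are affected, and each loses at most $w_{cj}$. □

Let $T$ be a $v$-star, and let $l_1,\dots,l_{n_l}$ be the vertices of branch $l$ in order of distance from $c$. We represent assignments by paths in two acyclic networks. The basic nodes are $\sigma_1,\dots,\sigma_{d+1}$ and $(l,i)$ for $0\le i\le n_l$, where $(l,n_l)$ is identified with $\sigma_{l+1}$. There are three kinds of arcs.

- A *send* arc goes from $\sigma_l$ to $(l,i)$, where $i\ge0$. It sends $l_1,\dots,l_i$ to $c$.
- A *serve* arc goes from $(l,i)$ to $(l,i')$, where $i<i'$. It opens a median at $l_p$, with $p=\lceil(i+i')/2\rceil$, and sends $l_{i+1},\dots,l_{i'}$ there.
- A *host* arc, with a parameter $1\le q\le v-1$, goes from $\sigma_l$ to $(l,i)$, where $i\ge1$. It opens a median at $l_p$, with $p=\max\{1,\lceil(i-q)/2\rceil\}$. It sends $l_1,\dots,l_i$, and also $q$ units from $c$, to this median.

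The cost of an arc is the total distance traveled by the units it sends. Each stated position of a median is optimal among the branch vertices covered by the arc, for all edge lengths. Indeed, moving a median across an edge changes the cost by the length of the edge times the difference between the numbers of units on its two sides.

The network $N_1$ consists of the send and serve arcs. It has source $\sigma_1$ and sink $\sigma_{d+1}$.

In the network $N_2$, each basic node carries a label $(\beta,\eta,r)$. Here, $\beta$ is an integer with $|\beta|\le v-1$ that records the balance of units at $c$. The flag $\eta\in\{0,1\}$ records whether the host has been chosen, and $r$ is a residue modulo $m$. The arcs act on labels as follows.

- A send arc adds $i$ to $\beta$.
- A serve arc adds 1 to $r$.
- A host arc requires $\eta=0$. It sets $\eta=1$, subtracts $q$ from $\beta$, and adds 1 to $r$.

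Arcs that would leave the range of $\beta$ are omitted. The source is $\sigma_1$ with label $(1,0,0)$. The sink is $\sigma_{d+1}$ with label $(0,1,K\bmod m)$.

A source–sink path in $N_1$ describes a Type 1 assignment of the same cost. A source–sink path in $N_2$ has one host arc and sends exactly $q-1$ branch vertices to $c$. Thus, it describes a Type 2 assignment of the same cost, whose number of medians is congruent to $K$. Conversely, an assignment of either type with $K$ medians gives a path of no greater cost when its medians are moved to the stated positions.

Let $O_1$ and $O_2$ be the sets of arcs of $N_1$ and $N_2$ that open a median. We join the networks by the disjunctive construction of Balas [4]:

$$
\begin{aligned}
(S)\qquad \min\ &\operatorname{cost}(f^1)+\operatorname{cost}(f^2)\\
\text{sub. to}\quad &f^1\ge0\text{ is a source–sink flow of value }\theta\text{ in }N_1\\
&f^2\ge0\text{ is a source–sink flow of value }1-\theta\text{ in }N_2\\
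&f^1(O_1)=(K-1)\theta,\qquad f^2(O_2)=K(1-\theta),\qquad 0\le\theta\le1.
\end{aligned}
$$

**Theorem 6** *Let $T$ be a $v$-star with unit demands, and let $m=2v-3$. For every $K$, the formulation (S) is exact and has size $O(v^3n)$.*

**Proof.** There are $O(vn)$ basic arcs and $O(v^2)$ labels, which gives the size. By Lemma 9, the value of (S) is at most $z^*$.

Consider a feasible solution. Each nonzero flow, after scaling, decomposes into a probability distribution on paths whose mean number of medians is $K$. It suffices to show that every such distribution has expected cost at least $z^*$.

*Case 1. The paths are in $N_1$.*

A path with $k$ medians costs at least $z_k(T,\{c\})$. Since $\kappa(T,\{c\})=0$, Theorem 1 with modulus 1 shows that this function of $k$ is convex. Hence, the expected cost is at least $z_K(T,\{c\})\ge z^*$.

*Case 2. The paths are in $N_2$.*

As in Lemma 3, a cheapest distribution with mean $K$ can be chosen on at most two paths. If these have $K$ medians, then we are done. Otherwise, they have $a$ and $b$ medians, where $a<K<b$ and $a\equiv b\equiv K$.

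Delete the edge from $c$ to each branch that is met by the cluster of $c$ in neither assignment. Call the resulting forest $F$. No cluster of either assignment is cut, so the two paths cost at least $z_a(F,\emptyset)$ and $z_b(F,\emptyset)$.

In $F$, the degree of $c$ is at most $2v-2$, and all other degrees are at most 2. Thus, $\kappa(F,\emptyset)\le2v-4<m$. By Theorem 1, the expected cost is at least $z_K(F,\emptyset)\ge z^*$. □

**Remark** *Theorem 6 gives a complete polyhedral description in the space of edge loads.* The load vector of an assignment lists the number of units that cross each edge. A solution of (S) also determines a load vector, by a linear map. In both cases, the cost is the inner product of the loads and the edge lengths. The two minima agree for all positive lengths. Hence, the image of (S) and the convex hull of the load vectors of assignments with $K$ medians become equal when $\mathbb R^E_+$ is added to each.

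A larger modulus accommodates branches that are not paths.

**Theorem 7** *Suppose that demands are one and that every component of $T-c$ has at most $v$ vertices. For every $K$, there is an exact formulation of size $2^{O(v)}n$.*

**Proof.** Let $\Lambda=\operatorname{lcm}(1,\dots,v)$ and $m=3v\Lambda$. By Chebyshev's estimate, $\Lambda=2^{O(v)}$.

An *ordinary move* for a branch $W$ is an assignment on $W\cup\{c\}$ in which $c$ is a fixed point. A *host move* is an assignment on $W$, together with $q\in\{1,\dots,v-1\}$ units at $c$ that join the cluster of the neighbor of $c$. A move is determined by its cut edges, its medians and $q$. Thus, each branch has $2^{O(v)}$ moves.

Rebuild the networks with one arc from $\sigma_l$ to $\sigma_{l+1}$ for each move of branch $l$. Only ordinary moves are used in $N_1$. The labels $\beta$ and $\eta$ of $N_2$ are updated as before, and a move adds its number of medians in $W$ to $r$. Give $N_1$ a residue label as well, which starts at 1 and ends at $K$ modulo $m$. In the two cardinality equations of (S), weight each arc by the number of medians it opens in its branch. The size is $2^{O(v)}n$, and the value is at most $z^*$ by Lemma 9.

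Fix one network. Among the cheapest distributions on its paths whose mean number of medians is $K$, choose one for which this number has least variance. Suppose that the variance is positive. Then two paths in the support have $a<K<b$ medians, and $b-a\ge2m$.

In $N_2$, call a branch *fixed* if the cluster of $c$ meets it in one of these two paths. In $N_1$, no branch is fixed. The fixed branches contain fewer than $2v^2$ vertices. For every other branch $l$, let $s_l\le v$ be its number of medians in the second path minus its number in the first. The positive $s_l$ sum to at least $2m-2v^2$.

For each $s\in\{1,\dots,v\}$, form as many disjoint blocks of $\Lambda/s$ branches with $s_l=s$ as possible. Each block has sum $\Lambda$, and the positive values left over have sum less than $v\Lambda$. Since $2m-2v^2-v\Lambda\ge m$, there are at least $m/\Lambda$ blocks.

Exchange the moves of the two paths on $m/\Lambda$ blocks. This gives two paths in the same network, with $a+m$ and $b-m$ medians and the same total cost. Shifting a small probability from the old pair to the new pair preserves the mean and the cost, and it reduces the variance. This is a contradiction.

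Hence, every path in the support has $K$ medians, and the expected cost is at least $z^*$. Exactness follows as in Theorem 6. □

## 6 Some Open Questions

Theorems 3 and 5 limit only the formulations $(LP^{(m)})$. We do not know whether a different construction gives an exact formulation of size $O(n^2)$ for all trees with unit demands. The exact worst case ratio of $(LP^{(m)})$ is undetermined for each $m\ge2$. It would also be useful to know whether the dependence on $v$ in Theorem 7 can be made polynomial. Finally, our formulations use auxiliary variables, and we do not have an explicit system in the variables $x_{ij}$ alone that is exact for 3-stars.

## References

[1] A. Aggarwal, B. Schieber and T. Tokuyama. 1994. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications, *Discrete and Computational Geometry*, 12, 263–280.

[2] K. Axiotis and C. Tzamos. 2018. Capacitated dynamic programming: faster knapsack and graph algorithms, arXiv:1802.06440.

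[3] M. Baïou, F. Barahona and J. Correa. 2011. On the $p$-median polytope and the intersection property: polyhedra and algorithms, *SIAM J. on Discrete Mathematics*, 25, 1–20.

[4] E. Balas. 1998. Disjunctive programming: properties of the convex hull of feasible points, *Discrete Applied Mathematics*, 89, 3–44.

[5] I. Bárány, J. Edmonds and L. Wolsey. 1986. Packing and covering a tree by subtrees, *Combinatorica*, 6, 221–233.

[6] S. de Vries, M. E. Posner and R. V. Vohra. 2007. Polyhedral properties of the $K$-median problem on a tree, *Mathematical Programming*, 110, 261–285. Result numbers and the open question are cited from the preprint version.

[7] F. Gavril. 1974. The intersection graphs of subtrees in trees are exactly the chordal graphs, *J. of Combinatorial Theory B*, 16, 47–56.

[8] M. Goemans. 1992. Notes on the median polytope on trees, unpublished notes, as reported in [6].

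[9] R. E. Gomory. 1965. On the relation between integer and noninteger solutions to linear programs, *Proceedings of the National Academy of Sciences*, 53, 260–265.

[10] P. Lemke. 1986. Some properties of the $K$-median problem polytope, Ph.D. dissertation, Rensselaer Polytechnic Institute, as reported in [6].

[11] S. Li and O. Svensson. 2016. Approximating $k$-median via pseudo-approximation, *SIAM J. on Computing*, 45, 530–547.

[12] R. K. Martin, R. L. Rardin and B. A. Campbell. 1990. Polyhedral characterization of discrete dynamic programming, *Operations Research*, 38, 127–138.

[13] A. Tamir. 1996. An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs, *Operations Research Letters*, 19, 59–64.

[14] J. Ward, R. T. Wong, P. Lemke and A. Oudjit. 1994. Properties of the tree $K$-median linear programming relaxation, manuscript, as reported in [6].

[15] W. Zhao and M. E. Posner. 2011. A large class of facets for the $K$-median polytope, *Mathematical Programming*, 128, 171–203.
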